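\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Age of Information: A Short Proof\\ of the Gamma Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source generates status updates as a Poisson process and sends them to a monitor through a single server. Najm and Nasser found the average age and the average peak age of information for two schemes: LCFS with preemption under gamma service, and LCFS without preemption, with a one-packet buffer, under Erlang service. We derive all four formulas from one elementary lemma. The age curve is cut at the instants when a service starts. The buffer is then always empty, so the area of each piece is a sum of products of independent factors, and no Markov chain, transform of the age or conditioning on the state of the queue is needed. The proof holds for any i.i.d.\ positive service times that have a finite second moment and are independent of the arrivals. In particular, it covers deterministic service without a limit argument. The formulas are already known in this generality; the contribution is the proof.
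\end{abstract}

\section{Introduction}
\label{intro}
A monitor in a status update system knows the state of a source only through the packets that have reached it. If the freshest of these at time $t$ was generated at time $u(t)$, the \emph{age} is $\Delta(t)=t-u(t)$ \cite{realtime}. Writing $P_i$ for the age just before the $i^{th}$ delivery, the average age and the average peak age are
\begin{equation}
\label{def}
\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\!\Delta(t)\,\mathrm{d}t,
\quad
\E(P)=\lim_{m\to\infty}\frac1m\sum_{i=1}^m P_i .
\end{equation}

Kaul et al.\ in \cite{queues} study two Last Come First Served (LCFS) schemes with Poisson arrivals and exponential service: $(i)$ \emph{with preemption}, where a new packet immediately replaces the one in service, and $(ii)$ \emph{without preemption}, where a packet that finds the server busy enters a buffer of size one and overwrites its content.

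Najm and Nasser in \cite{gamma} compute both limits in \eqref{def} for the first scheme under gamma service and for the second under Erlang service. They cut the age curve at the deliveries, which requires the mean product of a system time and the next interdeparture time. Without preemption these two times are dependent, because a long service is more likely to leave a packet in the buffer. This is the main difficulty of their paper. For $k$ Erlang phases it is resolved by conditioning on $(k+1)^2$ pairs of events, and a Markov chain with $2k+1$ states then gives the delivery rate.

Later works allow a general service time. The preemptive scheme is treated by Najm et al.\ in \cite{harq}. Inoue et al.\ in \cite{inoue} handle both schemes: they express the distribution of the age through those of the system time and the peak age, compute Laplace transforms and differentiate. Kesidis et al.\ in \cite{kkz} analyze the scheme without preemption using a Markov renewal process at the departures, Palm inversion and four joint transforms, one for each pair of consecutive queue states. From the resulting product they read off that the age is a sum of three independent variables. Both \cite{inoue} and \cite{kkz} obtain the whole distribution, whereas our subject is the two averages. Zou et al.\ in \cite{zou} compute these averages, with deliberate waiting allowed, by conditioning on the state seen by an arriving packet.

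The argument closest to ours is due to Talak and Modiano \cite[Lemma~1]{talak}; see also \cite{determinacy}. For the preemptive scheme, they cut the age curve at the arrivals and use that the age at an arrival is independent of what follows. We observe that the cut which works for both schemes is at the \emph{starts of service}. With preemption these are the arrivals, and our argument is then essentially theirs. The simplification lies in the harder scheme, and it has two sources:
\begin{itemize}
\item A service and the idle period after it now fall in the same piece of the curve. The dependence described above never has to be analyzed, and there is no queue state to condition on.
\item The mean age at a start of service is found once for both schemes. What remains for each scheme is to compute a few moments involving a single service.
\end{itemize}
The renewal property of the starts of service is standard; it is used, for instance, in \cite{champati} for a bufferless queue. We find the mean waiting time by looking back from the end of a service, as is done in \cite{kkz}. No result from the papers above is assumed. We rely only on basic properties of the Poisson process and on the ergodic theorem.

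Section~\ref{prelim} proves the lemma common to both schemes. Sections~\ref{preempt} and~\ref{nopreempt} deduce Propositions~1--4 of \cite{gamma}, with the same numbering, and Section~\ref{deterministic} treats deterministic service.

\section{Preliminaries}
\label{prelim}
\subsection{General definitions}
The following assumptions hold throughout. Packets arrive as a Poisson process of rate $\lambda>0$. Service times are independent of the arrivals and are i.i.d.\ copies of a variable $S>0$ with $\E(S^2)<\infty$. At time $0$ the system is empty and the age is finite. We take $\Delta(t)$ to be right-continuous.

Let $b_1<b_2<\cdots$ be the instants at which a service starts, and call the period from $b_n$ to $b_{n+1}$ the $n^{th}$ \emph{cycle}. We denote by $(i)$ $S_n$ the service time required by the packet that starts at $b_n$, $(ii)$ $W_n$ the time this packet has waited, $(iii)$ $B_n=\Delta(b_n)$ the age at the monitor when it starts, and $(iv)$ $X_n$ the time from $b_n$ to the first later arrival. The length of the cycle is
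\begin{equation}
\label{cycle}
C_n=\begin{cases}
X_n & \text{with preemption,}\\
\max(S_n,X_n) & \text{without preemption.}
\end{cases}
\end{equation}
The packet is delivered exactly when $S_n\le C_n$, in which case we call the cycle \emph{successful}.

Let $\xi_n$ be the record of cycle $n$, consisting of $S_n$ and the arrival times in $(b_n,b_{n+1}]$ measured from $b_n$. Two facts hold for both schemes.
\begin{itemize}
\item \emph{The records are i.i.d.} Indeed, we may draw $S_n$ afresh at time $b_n$. By the strong Markov property, the arrivals after $b_n$ form a Poisson process independent of $S_n$ and of the past. By \eqref{cycle}, $\xi_n$ is a fixed function of this process and $S_n$.
\item \emph{$W_{n+1}$ is a fixed function of $\xi_n$, and $W_{n+1}\le C_n$.} Indeed, the packet that starts at $b_{n+1}$ is the last arrival in $(b_n,b_{n+1}]$.
\end{itemize}
We drop the index for a generic cycle $n\ge2$. Thus $X$ is exponential with rate $\lambda$ and independent of $S$. We write $\sigma=\Prob(S\le C)>0$ for the probability of success.

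\subsection{Computing the two averages}
We use the ergodic theorem in the following form \cite[Ch.~6]{durrett}: if $(\xi_n)_{n\in\mathbb{Z}}$ are i.i.d.\ and $Z_n=f(\xi_n,\xi_{n-1},\ldots)$ is integrable, then $\frac1m\sum_{n=1}^m Z_n\to\E(Z_1)$ almost surely.

\begin{lemma}
\label{main}
For both schemes, the limits in \eqref{def} exist almost surely and are given by
\begin{align}
\Delta&=\E(W)+\frac{\E(C^2)}{2\E(C)}+\frac{\E(\min(S,C))}{\sigma},\label{age}\\
\E(P)&=\E(W)+\frac{\E(C)}{\sigma}+\E(S\mid S\le C).\label{peak}
\end{align}
\end{lemma}
\begin{proof}
For $0\le s<C_n$, the age at time $b_n+s$ is $B_n+s$ if $s<S_n$, and $W_n+s$ otherwise. The area under the age curve in cycle $n$ is therefore
\begin{equation}
\label{area}
Q_n=W_nC_n+\tfrac12C_n^2+(B_n-W_n)\min(S_n,C_n),
\end{equation}
and a successful cycle has peak $B_n+S_n$. If $n-N$ is the last successful cycle before cycle $n$, then
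\begin{equation}
\label{back}
B_n=W_{n-N}+C_{n-N}+\cdots+C_{n-1}.
\end{equation}
To make these sequences stationary, extend the records to $n\le0$ by independent copies, compute every $W_n$ from $\xi_{n-1}$, and define $B_n$ and $Q_n$ by \eqref{back} and \eqref{area}. Nothing changes after the first successful cycle of index at least $2$, so the limits in \eqref{def} are unaffected.

The event $\{N\ge j\}$ says that the $j-1$ cycles preceding cycle $n$ failed. It has probability $(1-\sigma)^{j-1}$ and is independent of $C_{n-j}$. Likewise $\{N=j\}$ is independent of $W_{n-j}$, which is a function of $\xi_{n-j-1}$. Hence, as in Wald's identity,
\begin{equation}
\label{meanB}
\E(B)-\E(W)=\sum_{j\ge1}(1-\sigma)^{j-1}\E(C)=\frac{\E(C)}{\sigma}.
\end{equation}
The pair $(B_n,W_n)$ depends only on the records before $\xi_n$, so it is independent of $(S_n,C_n)$. Taking expectations in \eqref{area} gives
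\[
\E(Q)=\E(W)\E(C)+\frac{\E(C^2)}{2}+\frac{\E(C)}{\sigma}\E(\min(S,C)),
\]
which is finite since $C\le S+X$.

By the ergodic theorem, $\frac1m\int_0^{b_m}\Delta(t)\,\mathrm{d}t\to\E(Q)$ and $b_m/m\to\E(C)$. Placing $\tau$ between two consecutive $b_m$ and using $\Delta(t)\ge0$, we get $\Delta=\E(Q)/\E(C)$, which is \eqref{age}. By the same theorem and the same independence, the average of the peaks satisfies
\[
\frac{\sum_{n=1}^m(B_n+S_n)\ind{S_n\le C_n}}{\sum_{n=1}^m\ind{S_n\le C_n}}
\to\E(B)+\E(S\mid S\le C).
\]
Together with \eqref{meanB}, this is \eqref{peak}.
\end{proof}

The last limit equals $\E(B+S\mid S\le C)$, the expected peak of a delivered packet in steady state. Our $\E(P)$ is thus also the average peak age as defined in \cite{gamma}.

\subsection{The service time}
Apart from its first two moments, the service time enters only through
\[
p=\E(e^{-\lambda S})=\Prob(S\le X),\qquad r=\E(Se^{-\lambda S}).
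\]
In both schemes the idle time in a cycle is $I=\max(X-S,0)$. Since $\Prob(I>x\mid S)=e^{-\lambda S}e^{-\lambda x}$ for $x\ge0$,
\begin{equation}
\label{idle}
\E(I)=\frac p\lambda,\qquad \E(SI)=\frac r\lambda,\qquad \E(I^2)=\frac{2p}{\lambda^2}.
\end{equation}
For real $k,\theta>0$, the gamma distribution $\Gamma(k,\theta)$ has density $s^{k-1}e^{-s/\theta}/(\theta^k\Gamma(k))$, and integer $k$ gives the Erlang distribution. With $q=1/(1+\lambda\theta)$, the gamma integral yields
\begin{equation}
\label{gam}
\begin{aligned}
\E(S)&=k\theta, & \E(S^2)&=k(k+1)\theta^2,\\
p&=q^k, & r&=k\theta q^{k+1}.
\end{aligned}
\end{equation}

\section{Age of information with preemption}
\label{preempt}
In this scheme $W=0$, $C=X$ and $\sigma=p$.

\subsection{Average age}
\begin{proposition}
\label{p1}
With preemption, $\Delta=1/(\lambda p)$. For $\Gamma(k,\theta)$ service this reads
\[
\Delta=\frac{(1+\lambda\theta)^k}{\lambda}.
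\]
\end{proposition}
\begin{proof}
By \eqref{idle}, $\min(S,X)=X-I$ has mean $(1-p)/\lambda$. So \eqref{age} gives $\Delta=\frac1\lambda+\frac{1-p}{\lambda p}=\frac1{\lambda p}$. Now use \eqref{gam}.
\end{proof}

\subsection{Average peak age}
\begin{proposition}
\label{p2}
With preemption, $\E(P)=1/(\lambda p)+r/p$. For $\Gamma(k,\theta)$ service this reads
\[
\E(P)=\frac{(1+\lambda\theta)^k}{\lambda}+\frac{k\theta}{1+\lambda\theta}.
\]
\end{proposition}
\begin{proof}
Substitute $\E(S\mid S\le X)=r/p$ in \eqref{peak} and use \eqref{gam}.
\end{proof}

\section{Age of information without preemption}
\label{nopreempt}
In this scheme $C=S+I$, so $\sigma=1$ and $\min(S,C)=S$. By \eqref{idle},
\begin{equation}
\label{momC}
\E(C)=\E(S)+\frac p\lambda,\qquad
\E(C^2)=\E(S^2)+\frac{2r}{\lambda}+\frac{2p}{\lambda^2}.
\end{equation}
If nothing arrives during a service, the next packet does not wait. Otherwise its waiting time runs from the last arrival to the end of that service. For a service of length $s$, the last arrival lies at distance $x\in(0,s)$ from the end with density $\lambda e^{-\lambda x}$. Therefore
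\begin{equation}
\label{meanW}
\E(W)=\E\left(\int_0^S x\lambda e^{-\lambda x}\,\mathrm{d}x\right)=\frac{1-p}{\lambda}-r .
\end{equation}

\subsection{Average age}
\begin{proposition}
\label{p3}
Without preemption,
\begin{equation}
\label{npage}
\Delta=\E(S)+\frac{1-p}{\lambda}-r+\frac{\lambda^2\E(S^2)+2\lambda r+2p}{2\lambda(\lambda\E(S)+p)}.
\end{equation}
For $\Gamma(k,\theta)$ service this reads
\begin{align}
\Delta&=\frac{k\theta(2+\lambda\theta+3k\lambda\theta)}{2(q^k+k\lambda\theta)}
+\frac{2(1-k^2\lambda\theta)}{\lambda(1+k\lambda\theta(1+\lambda\theta)^k)}\nonumber\\
&\quad+\frac{k\theta(1+k\lambda\theta+2k)}{1+\lambda\theta+k\lambda\theta(1+\lambda\theta)^{k+1}}\nonumber\\
&\quad-\frac{1+\lambda\theta+k\lambda\theta}{\lambda(1+\lambda\theta)\left((1+\lambda\theta)^k+k\lambda\theta(1+\lambda\theta)^{2k}\right)}.
\label{npgamma}
\end{align}
\end{proposition}
\begin{proof}
Substituting \eqref{momC} and \eqref{meanW} in \eqref{age} gives \eqref{npage}.

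It remains to put the gamma case in the form \eqref{npgamma} used in \cite{gamma}. Let $\rho=k\lambda\theta$. By \eqref{gam}, $\lambda r=\rho pq$ and $\lambda^2\E(S^2)=\rho(\rho+\lambda\theta)$, so
\begin{align}
\lambda(\rho+p)\Delta
&=(\rho+p)(\rho+1-p-\rho pq)\nonumber\\
&\quad+\tfrac12\rho(\rho+\lambda\theta)+\rho pq+p\nonumber\\
&=\tfrac12\rho(2+\lambda\theta+3\rho)+\big[2p+\rho pq(1-\rho)\big]\nonumber\\
&\quad-p^2(1+\rho q).
\label{expand}
\end{align}
Since $q(k+\rho)=k$, the square bracket equals
\[
2p(1-k\rho)+\rho pq(1+\rho+2k).
\]
Dividing by $\lambda(\rho+p)$ gives the four terms of \eqref{npgamma}, in order.
\end{proof}

\subsection{Average peak age}
\begin{proposition}
\label{p4}
Without preemption, $\E(P)=1/\lambda+2\E(S)-r$. For $\Gamma(k,\theta)$ service this reads
\[
\E(P)=\frac1\lambda+2k\theta-\frac{k\theta}{(1+\lambda\theta)^{k+1}}.
\]
\end{proposition}
\begin{proof}
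By \eqref{peak}, $\E(P)=\E(W)+\E(C)+\E(S)$. Now use \eqref{momC}, \eqref{meanW} and \eqref{gam}.
\end{proof}

\section{Age of information with deterministic service}
\label{deterministic}
In \cite{gamma} the case $S=1/\mu$ is reached by letting $k\to\infty$, and the continuity of the averages in the service distribution is assumed. Here the general formulas of Propositions~\ref{p1}--\ref{p4} apply directly, with $\rho=\lambda/\mu$, $p=e^{-\rho}$ and $r=e^{-\rho}/\mu$.

\subsection{With preemption}
Propositions~\ref{p1} and~\ref{p2} give
\[
\Delta=\frac{e^{\rho}}{\lambda},\qquad \E(P)=\frac{e^{\rho}}{\lambda}+\frac1\mu .
\]

\subsection{Without preemption}
Now $\lambda r=\rho p$ and $\lambda^2\E(S^2)=\rho^2$, so \eqref{npage} expands as in \eqref{expand} with $q$ replaced by $1$ and $\lambda\theta$ by $0$. This and Proposition~\ref{p4} give
\begin{align*}
\Delta&=\frac{\rho e^{\rho}(2+3\rho)+2(2+\rho-\rho^2)-2e^{-\rho}(1+\rho)}{2\lambda(1+\rho e^{\rho})},\\
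\E(P)&=\frac1\lambda+\frac{2-e^{-\rho}}{\mu}.
\end{align*}

\section{Conclusion}
For Poisson arrivals and i.i.d.\ positive service times with a finite second moment, the area identity \eqref{area} gives both age metrics for both LCFS schemes as almost sure limits. The gamma, Erlang and deterministic formulas of \cite{gamma} follow by substitution. The proof also explains the longest of them: \eqref{npgamma} is the mean waiting time, plus the mean service time, plus the average time $\E(C^2)/(2\E(C))$ since the last start of service, where $C=\max(S,X)$.

\end{document}
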